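# The Number of Facets of the Refined Gomory-Chvátal Closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunkel and Schulz proved that their refinement of the Gomory-Chvátal closure, the M-closure, turns every rational polytope in $[0,1]^n$ into a polytope. We give a sharp quantitative version of this theorem. For $n\ge7$ and $m\ge n+1$, the largest number of facets of the M-closure of a polytope with at most $m$ facets is $2^{\Theta(n^2+n\log m)}$. For each fixed $n\ge 7$, it is $\Theta(m^{\lfloor n/2\rfloor})$. In particular, the M-closure of a simplex can have $2^{\Omega(n^2)}$ facets, although a 0/1-polytope has only $2^{O(n\log n)}$.

## 1. Introduction

A basic question about any family of cutting planes is whether its elementary closure has a finite linear description. For the cuts of Gomory (1958) and Chvátal (1973) applied to a rational polyhedron, Schrijver (1980) showed that it does. Bockmayr and Eisenbrand (2001) later proved that, in fixed dimension, the number of inequalities needed is polynomial in the encoding length of the polyhedron.

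For polytopes $P\subseteq[0,1]^n$, Dunkel and Schulz (2012) introduced the stronger *M-cuts*, in which the right-hand side of a valid inequality is lowered to the next value attained at a 0/1-point. Their main theorem says that the resulting closure $M(P)$ is a polytope if $P$ is rational. Dash, Günlük, and Lee (2021, 2022) extended the theorem by replacing $\{0,1\}^n$ with other sets, including any finite set of integer points and the set of integer points of any rational polyhedron. These results leave open how large the description of $M(P)$ has to be. A direct count in the proof of Dunkel and Schulz gives $(2^nv)^{O(n)}$ inequalities if $P$ has $v$ vertices, and hence $m^{O(n^2)}$ if $P$ has $m\ge n+1$ facets.

In this paper, we determine the order of growth. Let $\Phi(n,m)$ be the largest number of facets of $M(P)$ over all polytopes $P\subseteq[0,1]^n$ with at most $m$ facets. We prove that

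$$\Phi(n,m)\le 2^{n^2+O(n\log n)}\,m^{\lfloor n/2\rfloor},$$

whatever the coefficients of $P$ are. We then show that both a quadratic term in the exponent and the power of $m$ are necessary. There are rational simplices whose M-closure has $2^{\Omega(n^2)}$ facets. For every fixed $n\ge7$, there are rational polytopes with at most $m$ facets whose M-closure has $\Omega(m^{\lfloor n/2\rfloor})$ facets.

For comparison, a 0/1-polytope has $O((n-2)!)$ facets (Fleiner, Kaibel, and Rote 2000), a bound that is nearly attained (Castillo and Ferroni 2026). Thus, one round of M-cuts can turn a simplex into a polytope with far more facets than any integer hull in the cube.

Our lower bounds exploit facets that are limits of M-cuts without being M-cuts themselves. This phenomenon was observed by Dash, Günlük, and Lee (2021), and the inequality $x_1+x_2+x_3+2y\ge2$ behind our constructions is adapted from their example. Dunkel and Schulz (2012, Theorem 2.2) showed that, if $M(P)$ is full-dimensional, the hyperplane of a facet-defining *M-cut* is spanned by 0/1-points. In the proof of their Theorem 5.1, they apply this to all facets of $M(P)$, for polytopes with full-dimensional integer hull. That would bound the number of facets in terms of $n$ alone, and Theorem 4.1 below shows that no such bound exists for $n\ge7$.

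Section 2 contains a decomposition of $M(P)$ and the upper bound. Section 3 treats simplices, and Section 4 treats fixed dimension. Section 5 lists some open questions.

## 2. The M-Closure of a Polytope

Throughout, $P\subseteq[0,1]^n$ is a non-empty polytope with vertex set $\mathcal V(P)$ and integer hull $P_I$. We write

$$a_P:=\max\{ax\mid x\in P\},\qquad KV(a,a_0):=\max\{as\mid s\in\{0,1\}^n,\ as\le a_0\},$$

and

$$M(P):=\{x\in\mathbb R^n\mid ax\le KV(a,a_P)\text{ for all }a\in\mathbb Z^n\}.$$

Clearly $P_I\subseteq M(P)$. Every point of $M(P)$ satisfies $ax\le a_P$ for all rational $a$, and by continuity for all real $a$. Hence $M(P)\subseteq P$.

Facets of a polyhedron are understood relative to its affine hull. Their number is the least number of inequalities needed in a description by equations and inequalities. In particular, it cannot increase when we intersect with an affine subspace.

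### 2.1 Structural Properties

Like Dunkel and Schulz, we group the M-cuts according to the 0/1-points they remove. Instead of describing the coefficient vectors in each group, we describe the set that the group defines. For $G\subseteq\{0,1\}^n$ and $L:=\{0,1\}^n\setminus G$, let

$$N_G:=\operatorname{conv}(L)+\operatorname{cone}\{v-s\mid v\in\mathcal V(P),\ s\in G\},$$

where $\operatorname{cone}(\emptyset)=\{0\}$. Let $\mathcal G$ be the family of all sets $\{s\in\{0,1\}^n\mid as>a_P\}$ with $a\in\mathbb Z^n$.

**Lemma 2.1** *If $P\cap\operatorname{conv}(G)=\emptyset$, then $M(P)\subseteq N_G$. Moreover, $M(P)=\bigcap_{G\in\mathcal G}N_G$.*

*Proof.* Suppose that $P\cap\operatorname{conv}(G)=\emptyset$. Then $L\ne\emptyset$, and there is a vector $a$ with $av<as$ for all $v\in\mathcal V(P)$ and $s\in G$. Let $\bar x\notin N_G$. Separating $\bar x$ from the polyhedron $N_G$ gives a vector $c$ with

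$$cs<c\bar x\quad(s\in L),\qquad cv\le cs\quad(v\in\mathcal V(P),\ s\in G).$$

For small $\varepsilon>0$, the vector $c+\varepsilon a$ satisfies all these finitely many homogeneous inequalities strictly. So does some integral vector $c'$. Then $c's>c'_P$ for all $s\in G$, and therefore $KV(c',c'_P)\le\max_{s\in L}c's<c'\bar x$. Thus $\bar x\notin M(P)$.

The first assertion applies to every $G\in\mathcal G$. Conversely, let $a\in\mathbb Z^n$ and let $G$ be the member of $\mathcal G$ that it defines. Then $a(v-s)<0$ for all $v\in\mathcal V(P)$ and $s\in G$. Hence the maximum of $ax$ over $N_G$ equals $\max_{s\in L}as=KV(a,a_P)$. This gives the reverse inclusion. □

For the lower bounds, it is convenient to normalize the inequalities. We call an affine function $f$ a *limit cut* of $P$ if

- (L1) $f\le1$ on $P$;
- (L2) $f(s)\notin(0,1)$ for all $s\in\{0,1\}^n$;
- (L3) $P\cap\operatorname{conv}\{s\in\{0,1\}^n\mid f(s)\ge1\}=\emptyset$.

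**Lemma 2.2** *For every limit cut $f$, the inequality $f\le0$ is valid for $M(P)$. Furthermore, $M(P)$ is obtained from $P$ by adding finitely many such inequalities.*

*Proof.* Let $f$ be a limit cut and let $G:=\{s\in\{0,1\}^n\mid f(s)\ge1\}$. By (L1) and (L2), we have $f\le0$ on $N_G$. By (L3) and Lemma 2.1, $N_G$ contains $M(P)$.

For the second assertion, describe each $N_G$, $G\in\mathcal G$, by finitely many inequalities and discard those that are valid for $P$. A remaining inequality $cx\le c_0$ satisfies $c_0<c_P$. Its validity for $N_G$ gives $cs\le c_0$ on $L$ and $cs\ge c_P$ on $G$. Hence $(cx-c_0)/(c_P-c_0)$ is a limit cut. □

The next lemma is our tool for finding points in $M(P)$.

**Lemma 2.3** *Let $p$ be the barycenter of a non-empty set $E\subseteq P\cap\{0,1\}^n$, and let $u\in\mathbb R^n$. Suppose that $p+\theta u\in P$ for all small $\theta>0$, and that $f(p+u)\le0$ for every limit cut $f$ that vanishes on $E$. Then $p+\theta u\in M(P)$ for all small $\theta>0$.*

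*Proof.* Let $f$ be one of the finitely many limit cuts from Lemma 2.2. Since $E\subseteq M(P)$, we have $f\le0$ on $E$. So either $f(p)<0$, or $f$ vanishes on $E$ and $f(p+\theta u)=\theta f(p+u)$. In both cases, $f(p+\theta u)\le0$ for small $\theta>0$. □

### 2.2 An Upper Bound

Let $\varphi(Q)$ denote the number of faces of a polytope $Q$, including $Q$ and the empty face. We need three classical estimates.

(a) At most $2\sum_{i=0}^n\binom{N-1}{i}\le2N^n$ subsets of a set of $N$ points in $\mathbb R^n$ are cut off by open half-spaces (see Cover 1965). Thus $|\mathcal G|\le2^{n^2+1}$.

(b) A 0/1-polytope $Q\subseteq\mathbb R^n$ satisfies $\varphi(Q)\le2^{n+1}n!$. This follows from Bárány's volume argument (see Ziegler 2000). After a coordinate projection, we may assume that $Q$ is full-dimensional in $\mathbb R^d$ with $d\le n$. A triangulation using only vertices of $Q$ has at most $d!$ full-dimensional simplices, since each has volume at least $1/d!$. Every face of $Q$ has the same affine hull as a face of one of these simplices.

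(c) A polytope $Q\subseteq\mathbb R^n$ with at most $m\ge1$ facets satisfies $\varphi(Q)\le2^{n+2}m^{\lfloor n/2\rfloor}$. This is trivial if $d:=\dim Q\le1$. Otherwise, by the Upper Bound Theorem (McMullen 1970), $Q$ has no more faces than the polar of a cyclic $d$-polytope with $m$ vertices. That polytope has at most $2m^{\lfloor d/2\rfloor}$ vertices, each lying in $2^d$ faces.

**Theorem 2.1** *For every non-empty polytope $P\subseteq[0,1]^n$, the set $M(P)$ is a polytope with at most $2^{n^2+2n+3}(n!)^2\varphi(P)$ facets. In particular,*

$$\Phi(n,m)\le2^{n^2+3n+5}\,(n!)^2\,m^{\lfloor n/2\rfloor}.$$

*Proof.* Fix $G\in\mathcal G$ and consider a non-empty face of $N_G$, consisting of the maximizers of some $c$. Let $F_L$ and $F_P$ be the faces of $\operatorname{conv}(L)$ and $P$ on which $c$ is maximal. Let $F_G$ be the face of $\operatorname{conv}(G)$ on which $c$ is minimal.

We have $cv\le cs$ for all $v\in\mathcal V(P)$ and $s\in G$. If equality never holds, the face is $F_L$. Otherwise, equality holds exactly when $v\in F_P$ and $s\in F_G$, and the face is $F_L+\operatorname{cone}(F_P-F_G)$. By (b), the number of non-empty faces of $N_G$ is therefore at most

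$$\varphi(\operatorname{conv}(L))\,\varphi(\operatorname{conv}(G))\,\varphi(P)\le(2^{n+1}n!)^2\varphi(P).$$

By Lemma 2.1, $M(P)$ is described by the facet-defining inequalities of the sets $N_G$ and the equations of their affine hulls. Now apply (a) and (c). □

## 3. The M-Closure of a Simplex

We now construct simplices whose M-closure has $2^{\Omega(n^2)}$ facets. The idea is to read (L2) as a list of tests, one for each 0/1-point, that the coefficients of a cut must pass.

We first show that a simplex can confine the relevant cuts to a prescribed affine family. We then design tests that force each of $\ell$ pairs of parameters to dominate one of $2^\ell+1$ points on a parabola. A single test inspects only one pair, so all pairs can share the same $O(\ell)$ auxiliary variables. This yields $(2^\ell+1)^\ell$ facets in dimension $O(\ell)$.

### 3.1 Prescribing a Family of Cuts

Let $B$ be an integral matrix with $k$ columns, let $\Omega:=\{w\in\{0,1\}^k\mid Bw=0\}$, and let $c:\mathbb R^d\to\mathbb R^k$ be a rational affine map. We call $\tau\in\mathbb R^d_+$ *feasible* if

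$$c(\tau)w\notin(-4,4)\setminus\mathbb Z\qquad\text{for all }w\in\Omega.$$

**Lemma 3.1** *Let $\mathcal T$ be a finite set of non-zero feasible vectors. Suppose that*

*(i) for each $j=1,\dots,d$, there is $w^j\in\Omega$ with $c(\tau)w^j=\tau_j$ for all $\tau\in\mathbb R^d$;*

*(ii) every feasible vector is componentwise at least as large as some member of $\mathcal T$;*

*(iii) for each $\tau\in\mathcal T$, there is $z>0$ with $\tau z<\tau'z$ for all $\tau'\in\mathcal T\setminus\{\tau\}$.*

*Then, for $n=k+5$, there is an $n$-dimensional rational simplex $P\subseteq[0,1]^n$ such that $M(P)$ has at least $|\mathcal T|$ facets.*

*Proof.* *Step 1: The functions $f_\tau$.* Choose an integral row vector $\mu$ with $\mu Bw\ne0$ for all $w\in\{0,1\}^k\setminus\Omega$. After multiplying $\mu$ by a large integer, we have $|(c(\tau)+\mu B)w|\ge4$ for all these $w$ and all $\tau\in\mathcal T$.

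Let $a(\tau)\in\mathbb R^{k+1}$ arise from $c(\tau)+\mu B$ by appending one entry so that the entries sum to zero. Then $a(\tau)(\mathbf 1-w)=-a(\tau)w$. Hence the values of $a(\tau)$ on $\{0,1\}^{k+1}$ are the values of $c(\tau)+\mu B$ on $\{0,1\}^k$ together with their negatives. On $\mathbb R^n=\mathbb R^3\times\mathbb R\times\mathbb R^{k+1}$, define

$$f_\tau(x;y;w):=2-x_1-x_2-x_3-2y+a(\tau)w.$$

At 0/1-points, $2-x_1-x_2-x_3-2y$ takes exactly the values $-3,\dots,2$. Thus $f_\tau$ violates (L2) if and only if some value $a(\tau)w$ lies in $(-2,4)\setminus\mathbb Z$. By symmetry, we may replace this set with $(-4,4)\setminus\mathbb Z$. Consequently, for $\tau\ge0$,

$$\tau\in\mathcal T\ \Longrightarrow\ f_\tau\text{ satisfies (L2)}\ \Longrightarrow\ \tau\text{ is feasible}.\tag{1}$$

*Step 2: The simplex.* Let $E$ consist of the five points

$$(1,1,0;0;\mathbf 0),\quad(1,0,1;0;\mathbf 0),\quad(0,1,1;0;\mathbf 0),\quad(0,0,0;1;\mathbf 0),\quad(1,1,0;0;\mathbf 1),$$

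and let $p$ be their barycenter. The linear span of $E-p$ is the four-dimensional space

$$D=\{(x;y;t\mathbf 1)\mid x_1+x_2+x_3+2y=0,\ t\in\mathbb R\}.$$

Set

$$v:=\left(\tfrac16,\tfrac16,\tfrac16;\tfrac14;\tfrac1{8n}\mathbf 1\right),\qquad s^j:=\left(1,1,0;0;\mathbf 1-(w^j,0)\right)\quad(j=1,\dots,d).$$

For every $\tau$, the function $f_\tau$ vanishes on $E$, and

$$f_\tau(v)=1,\qquad f_\tau(s^j)=-\tau_j.\tag{2}$$

Let $Z\supseteq D$ be the rational subspace of directions along which every $f_\tau$ is constant. Since $f_\tau$ depends affinely on $\tau$, the codimension of $Z$ is at most $d+1$. By (2), the vectors $v-p,s^1-p,\dots,s^d-p$ are linearly independent modulo $Z$. Choosing a rational complement $Z_1$ of $D$ in $Z$, we obtain

$$\mathbb R^n=D\oplus Z_1\oplus\operatorname{span}\{v-p,s^1-p,\dots,s^d-p\},\qquad\dim Z_1=n-d-5.\tag{3}$$

Let $F$ be a rational simplex with affine hull $v+Z_1$ that contains $v$ in its relative interior. We take $F$ so small that it lies in the cube and all its points satisfy $y>\sum_iw_i$, as $v$ does. Define

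$$P:=\operatorname{conv}\left(E\cup\{s^1,\dots,s^d\}\cup F\right).$$

This is the convex hull of $5+d+(n-d-4)=n+1$ points. By (3), it is full-dimensional, and so it is a simplex.

*Step 3: The limit cuts that vanish on $E$.* Let $\tau\in\mathcal T$. Then $f_\tau$ satisfies (L2) by (1). It satisfies (L1) by (2), with equality exactly on $F$. If (L3) failed, some point of $F$ would be a convex combination of 0/1-points with $f_\tau=1$. All such 0/1-points satisfy $y\le\sum_iw_i$, because $y=1$ and $w=\mathbf 0$ imply $f_\tau\le0$. This contradicts the choice of $F$. Hence $f_\tau$ is a limit cut.

Conversely, let $f$ be any limit cut that vanishes on $E$. We have $f(s^j)\le0$ for all $j$, since $s^j\in P_I$. We claim that

$$f(v)\le0\qquad\text{or}\qquad f=f_{\tau'}\text{ for some feasible }\tau'.\tag{4}$$

The 0/1-point $g:=(1,0,0;0;\mathbf 0)$ satisfies $v-g\in D$, so $f(v)=f(g)$. If this value is positive, then (L1) and (L2) force it to be $1$. Since $f\le1$ on $F$ and $v$ is in the relative interior of $F$, the function $f$ is then constant along $Z_1$. Put $\tau'_j:=-f(s^j)\ge0$. By (2) and (3), $f=f_{\tau'}$, and by (1), $\tau'$ is feasible. This proves (4).

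*Step 4: The facets.* Let $H$ be the affine hull of $E\cup\{v,s^1,\dots,s^d\}$, and let $Q:=M(P)\cap H$. It suffices to find $|\mathcal T|$ facets of $Q$.

Fix $\tau\in\mathcal T$, and let $Q_\tau$ be the face of $Q$ defined by the valid inequality $f_\tau\le0$. The vectors $z$ in (iii) form a non-empty open set $U$. For $z\in U$, put

$$u(z):=(\tau z)(v-p)+\sum_{j=1}^dz_j(s^j-p).$$

All coefficients are non-negative, so $p+\theta u(z)\in P\cap H$ for small $\theta>0$. A limit cut $f$ that vanishes on $E$ satisfies

$$f(p+u(z))=(\tau z)f(v)+\sum_{j=1}^dz_jf(s^j).$$

In the first case of (4), every term is non-positive. In the second case, the right-hand side is $\tau z-\tau'z$, which is non-positive by (ii) and (iii). By Lemma 2.3, $p+\theta u(z)\in Q$ for small $\theta>0$. This point lies in $Q_\tau$, but not in $Q_{\tau'}$ for any other $\tau'\in\mathcal T$. So the faces $Q_\tau$ are distinct.

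Since $u$ is linear and $U$ is open, the linear span of $Q_\tau-p$ contains all vectors $\tau_j(v-p)+(s^j-p)$. It also contains $D$. Together with $v-p$, these span $H-p$. Hence $\dim Q_\tau\ge\dim H-1$. As $\tau\ne0$, some $s^j$ lies in $Q\setminus Q_\tau$. Therefore $Q_\tau$ is a facet of $Q$. □

### 3.2 A Test for Points on a Parabola

Let $\ell\ge2$, $N:=2^\ell$, and $W:=2N^2$. To obtain a quadratic exponent, we can afford only $O(\ell)$ auxiliary variables, which is too few for the usual linearization of a product. However, we only have to certify that a point is *not* on the parabola. For this we use the standard fingerprinting device of comparing residues modulo a small prime.

**Lemma 3.2** *There is a system of linear equations with integral coefficients in $O(\ell)$ binary variables with the following property. The variables include a variable $h$ and the binary digits of two integers $A\in[0,N)$ and $\Gamma\in[0,W)$. An assignment of $(h,A,\Gamma)$ extends to a solution if and only if $h=0$ or $\Gamma\ne(N-A)^2$.*

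*Proof.* By Chebyshev's estimates (see Hardy and Wright 1979, Chapter XXII), there are $O(t/\log t)$ primes up to $t$, and their product is $2^{\Omega(t)}$. Hence we can choose an integer $t=\Theta(\ell)$ such that the set $\Pi$ of primes up to $t$ has product greater than $W$. Then $|\Pi|=O(\ell/\log\ell)$.

Both $N-A$ and $\Gamma$ are affine functions of the binary digits. For $q\in\Pi$, reduce their coefficients and constant terms modulo $q$ to the range $0,\dots,q-1$. We obtain affine functions $A_q$ and $\Gamma_q$ with values of size $O(\ell^2)$ such that

$$A_q\equiv N-A,\qquad\Gamma_q\equiv\Gamma\pmod q.$$

Introduce binary variables $\xi_0,\dots,\xi_t$ with $\sum_i\xi_i=1$. The linear forms $R:=\sum_ii\xi_i$ and $R_2:=\sum_ii^2\xi_i$ then satisfy $R_2=R^2$. For each $q\in\Pi$, introduce a binary variable $h_q$ and integer variables $k_q,k'_q$. Require $\sum_qh_q=h$ and

$$0\le A_q-R-qk_q\le(q-1)(1-h_q),\qquad h_q\le\Gamma_q-R_2-qk'_q\le q-1.\tag{5}$$

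If $h_q=0$, then (5) can always be satisfied by a suitable choice of $k_q$ and $k'_q$. If $h_q=1$, it can be satisfied exactly when $R\equiv N-A$ and $\Gamma\not\equiv R^2$ modulo $q$.

Thus every assignment with $h=0$ extends to a solution. An assignment with $h=1$ extends if and only if some $q\in\Pi$ does not divide $\Gamma-(N-A)^2$. This number has absolute value less than $W$, so the condition holds exactly when it is non-zero.

Finally, $k_q$, $k'_q$, and the four slacks in (5) are integers of absolute value $O(\ell^2)$. After a shift, each can be encoded by $O(\log\ell)$ binary variables. This turns (5) into equations, using $O(|\Pi|\log\ell)=O(\ell)$ variables in total. □

**Theorem 3.1** *There is a constant $\gamma>0$ such that, for every $n\ge1$, some $n$-dimensional rational simplex $P\subseteq[0,1]^n$ has an M-closure with at least $2^{\gamma n^2}$ facets.*

*Proof.* Take the system of Lemma 3.2. Add binary variables $\sigma_i,\sigma'_i,\sigma''_i$ for $i=1,\dots,\ell$, and the equations

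$$\sum_i(\sigma_i+\sigma'_i+\sigma''_i)=1,\qquad h=\sum_i\sigma''_i.$$

Then multiply every constant term by one new binary variable $w_*$. The result is a homogeneous system $Bw=0$ in $k=O(\ell)$ variables. For $\tau=(\alpha_1,\beta_1,\dots,\alpha_\ell,\beta_\ell)$, define $c(\tau)$ by

$$c(\tau)w:=\sum_{i=1}^\ell\Big(\alpha_i\sigma_i+\beta_i\sigma'_i+\big(\beta_i+8W\alpha_i-\tfrac72\big)\sigma''_i\Big)-8(WA+\Gamma).$$

Let

$$J:=\{WA+\Gamma\mid A,\Gamma\in\mathbb Z,\ 0\le A<N,\ 0\le\Gamma<W,\ \Gamma\ne(N-A)^2\}.$$

In a solution with $w_*=0$, all of $\sigma_i,\sigma'_i,\sigma''_i$ vanish, so $c(\tau)w$ is an integer. By Lemma 3.2, the values of $c(\tau)w$ at solutions with $w_*=1$ are precisely

$$\alpha_i-8j,\quad\beta_i-8j\qquad(1\le i\le\ell,\ j=0,\dots,NW-1)\tag{6}$$

and

$$\beta_i+8W\alpha_i-8j-\tfrac72\qquad(1\le i\le\ell,\ j\in J).\tag{7}$$

We verify the assumptions of Lemma 3.1 for

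$$\mathcal T:=\big\{(\alpha,\,8(N-\alpha)^2)\ \big|\ \alpha=0,1,\dots,N\big\}^\ell.$$

Every $\tau\in\mathcal T$ is non-zero, and its values (6) are integers. Its values (7) have the form $8(j^*-j)-\frac72$, where $j^*=W\alpha_i+(N-\alpha_i)^2\notin J$. Their absolute values are therefore at least $\frac92$, and $\tau$ is feasible.

Condition (i) is witnessed by the solutions that give (6) with $j=0$.

For (ii), let $(\alpha,\beta)$ be one of the pairs in a feasible vector. If $\alpha\ge N$, then $(\alpha,\beta)\ge(N,0)$. Otherwise, (6) forces $\alpha$ to be an integer, because every non-integer is at distance less than $4$ from a multiple of $8$. Suppose that $\beta<8(N-\alpha)^2$. Then (6) also forces $\beta$ to be an integer, and $j:=W\alpha+\lfloor\beta/8\rfloor$ belongs to $J$. The corresponding value (7) is $(\beta\bmod8)-\frac72$, which contradicts feasibility. Hence $\beta\ge8(N-\alpha)^2$, and (ii) follows.

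For (iii), fix $\tau\in\mathcal T$ and give its $i$-th pair the positive weights $(16(N-\alpha_i)+1,\,1)$. Moving this pair along the parabola from $\alpha_i$ to $\alpha_i+\Delta$ changes the weighted sum by $8\Delta^2+\Delta$. This is positive for every integer $\Delta\ne0$.

Lemma 3.1 now gives a simplex of dimension $k+5=O(\ell)$ whose M-closure has at least $(2^\ell+1)^\ell>2^{\ell^2}$ facets. We can reach every larger dimension by adding variables with zero coefficients in $B$ and $c$. This proves the theorem for large $n$. For the finitely many remaining $n$, take the standard 0/1-simplex, which equals its M-closure, and decrease $\gamma$. □

## 4. The M-Closure in Fixed Dimension

It remains to show that the exponent $\lfloor n/2\rfloor$ in Theorem 2.1 cannot be lowered. We use a polytope with $\lfloor n/2\rfloor$ groups of constraints, for which every choice of one constraint per group produces a facet of the closure. The groups come from parabolas with a common axis, as in constructions of Minkowski sums with many vertices (Fukuda and Weibel 2007).

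**Theorem 4.1** *Let $n\ge7$, $r:=\lfloor n/2\rfloor$, and let $q$ be a positive integer. There is a rational polytope $P\subseteq[0,1]^n$ with at most $rq+2n+1$ facets and full-dimensional integer hull such that $M(P)$ has at least $q^r$ facets.*

*Proof.* Let $k:=n-r-1$, so that $k\ge\max\{3,r-1\}$. We use variables $x_1,\dots,x_k$ and $y_0,\dots,y_r$, and write $X:=\sum_ix_i$ and $Y:=\sum_iy_i$. Define

$$b_i(x):=\frac1k\Big(x_i-\frac1{2k}\Big)\quad(1\le i<r),\qquad b_r(x):=-\sum_{i<r}b_i(x).$$

These functions sum to zero and have absolute value less than $1$ on the cube. Let $0<\delta\le1/(2q^2)$ be a small rational number, to be fixed below. Let $P$ consist of the points $(x,y)\in[0,1]^n$ that satisfy

$$X-1+3Y+b_i(x)+\delta(j^2y_0-2jy_i)\ge0\qquad(1\le i\le r,\ 1\le j\le q),\tag{8}$$

$$X+12Y\ge2.\tag{9}$$

On the cube, $|\delta(j^2y_0-2jy_i)|\le Y$. Hence every point of the cube with $X\ge2$ lies in $P$ and satisfies (8) strictly. In particular, $P_I$ is full-dimensional.

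Fix $(j_1,\dots,j_r)\in\{1,\dots,q\}^r$, and put

$$\tau:=3\cdot\mathbf 1+\frac\delta r\Big(\sum_ij_i^2,\,-2j_1,\dots,-2j_r\Big),\qquad f_\tau(x,y):=2-X-\tau y.$$

Averaging the $r$ inequalities (8) with $j=j_i$ shows that $f_\tau$ satisfies (L1). Every entry of $\tau$ is at least $2$. So at a 0/1-point, $f_\tau$ is non-positive if $y\ne0$ and integral if $y=0$. This gives (L2). The 0/1-points with $f_\tau\ge1$ satisfy $y=0$ and $X\le1$, so (9) gives (L3). Hence $f_\tau\le0$ is valid for $M(P)$. The $q^r$ choices yield distinct hyperplanes, and we show that each defines a facet.

We first find points of $P$ at which $f_\tau=1$. For a positive vector $z=(z_0,\dots,z_r)$ with coordinate sum $1$, let

$$\psi_i:=\min_{1\le j\le q}(j^2z_0-2jz_i),\qquad\bar\psi:=\frac1r\sum_{i=1}^r\psi_i.$$

For $t>0$, consider the point with $y=tz$ and

$$x_i=\frac1{2k}+k\delta t(\bar\psi-\psi_i)\quad(i<r),\qquad x_i=\frac1{2k}\quad(r\le i\le k).$$

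At this point, $b_i(x)=\delta t(\bar\psi-\psi_i)$ for all $i\le r$. For each $i$, the smallest left-hand side in (8) therefore equals

$$X-1+3t+\delta t\bar\psi=-\frac12+t\Big(3+\delta\bar\psi+k\delta\sum_{l<r}(\bar\psi-\psi_l)\Big).$$

Choose $t$ so that this expression vanishes, and call the resulting point $v(z)$.

Since $|\psi_i|\le2q^2$, we have $t\to\frac16$ and $x_i\to\frac1{2k}$ as $\delta\to0$, uniformly in $z$. In particular, $X\to\frac12$ and $X+12Y\to\frac52$. We fix $\delta$ so small that, for all $z$, the point $v(z)$ is well defined with $t>0$, lies in $P$, and satisfies $X\le1$.

Now let $z$ be sufficiently close to the normalization of $(1,j_1,\dots,j_r)$. Then the minimum defining $\psi_i$ is attained at $j_i$ for each $i$. So the $r$ inequalities that we averaged are tight at $v:=v(z)$, and $f_\tau(v)=1$.

Let $E$ be the set of 0/1-points with $X=2$ and $y=0$. As $k\ge3$, its affine hull is given by these equations and has dimension $k-1$. Its barycenter is $p=(\frac2k\mathbf 1,0)$. We apply Lemma 2.3 with $u:=v-g$, where $g:=(\frac1k\mathbf 1,0)$.

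The only constraints of $P$ that are tight at $p$ are $y\ge0$ and (9). Their left-hand sides increase in direction $u$, so $p+\theta u\in P$ for small $\theta>0$.

A limit cut that vanishes on $E$ has the form $f=\mu(2-X)-\rho y$, and it satisfies $f(p+u)=f(v)-\mu$. We have $\rho\ge0$, because all 0/1-points with $X=2$ lie in $P$. Also, $\mu$ is the value of $f$ at a 0/1-point with $X=1$ and $y=0$, so $\mu\ge1$ or $\mu\le0$. In the first case, $f(v)\le1\le\mu$. In the second case, $f(v)\le\mu$ because $X\le1$ at $v$. Thus $f(p+u)\le0$ in both cases.

It follows that $p+\theta u\in M(P)$ for small $\theta>0$, and $f_\tau$ vanishes at this point. As $z$ varies, the $y$-parts of these points span $\mathbb R^{r+1}$. The face of $M(P)$ defined by $f_\tau\le0$ also contains $E$. Its dimension is therefore at least $(k-1)+(r+1)=n-1$, and it is a facet. □

Together, the three theorems give our main result.

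**Theorem 4.2** *For all $n\ge7$ and $m\ge n+1$,*

$$\log_2\Phi(n,m)=\Theta(n^2+n\log m),$$

*with absolute constants. For every fixed $n\ge7$,*

$$\Phi(n,m)=\Theta\big(m^{\lfloor n/2\rfloor}\big)\qquad(m\to\infty).$$

*Both statements remain true if only rational polytopes are considered.*

*Proof.* The upper bounds follow from Theorem 2.1. With $r=\lfloor n/2\rfloor$ and $m\ge2n+r+1$, Theorem 4.1 gives

$$\Phi(n,m)\ge\big\lfloor(m-2n-1)/r\big\rfloor^r,\tag{10}$$

which proves the second statement.

For the first, suppose that $m\le4^n$. Then $n^2+n\log_2m\le3n^2$, and Theorem 3.1 suffices. If $m>4^n$, then $n^2+n\log_2m\le\frac32n\log_2m$, while the right-hand side of (10) is at least $m^{r/2}$. All polytopes used for the lower bounds are rational. □

## 5. Concluding Remarks

The conjecture of Dunkel and Schulz that $O(n^2)$ rounds of M-cuts always produce the integer hull follows from the recent quadratic bound on the Chvátal rank by Del Pia (2026). Theorem 4.2 complements this by determining how large the outcome of a single round can be.

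Some questions remain. For simplices, $\log_2\Phi(n,n+1)$ lies between $\gamma n^2$ and $(1+o(1))n^2$, and we have not determined the constant. Our lower bound on the exponent of $m$ requires $n\ge7$. Finally, our upper bound uses the finiteness of $\{0,1\}^n$. It would be interesting to find sharp bounds for the infinite sets of integer points considered by Dash, Günlük, and Lee (2022).

## References

Bockmayr, A. and F. Eisenbrand (2001). Cutting planes and the elementary closure in fixed dimension. *Mathematics of Operations Research 26*, 304–312.

Castillo, F. and L. Ferroni (2026). Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247.

Chvátal, V. (1973). Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics 4*, 305–337.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers EC-14*, 326–334.

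Dash, S., O. Günlük, and D. Lee (2021). Generalized Chvátal-Gomory closures for integer programs with bounds on variables. *Mathematical Programming 190*, 393–425.

Dash, S., O. Günlük, and D. Lee (2022). On a generalization of the Chvátal-Gomory closure. *Mathematical Programming 192*, 149–175.

Del Pia, A. (2026). A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210.

Dunkel, J. and A. S. Schulz (2012). A refined Gomory-Chvátal closure for polytopes in the unit cube. Manuscript, Massachusetts Institute of Technology.

Fleiner, T., V. Kaibel, and G. Rote (2000). Upper bounds on the maximal number of facets of 0/1-polytopes. *European Journal of Combinatorics 21*, 121–130.

Fukuda, K. and C. Weibel (2007). f-vectors of Minkowski additions of convex polytopes. *Discrete & Computational Geometry 37*, 503–516.

Gomory, R. E. (1958). Outline of an algorithm for integer solutions to linear programs. *Bulletin of the American Mathematical Society 64*, 275–278.

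Hardy, G. H. and E. M. Wright (1979). *An Introduction to the Theory of Numbers* (5th ed.). Oxford University Press.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika 17*, 179–184.

Schrijver, A. (1980). On cutting planes. *Annals of Discrete Mathematics 9*, 291–296.

Ziegler, G. M. (2000). Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, DMV Seminar 29, pp. 1–41. Birkhäuser.
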